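# Deterministic algorithms for the exact test of Hardy-Weinberg proportions

Claude

*Autonomous unpublished manuscript*

## Summary

The exact p value for Hardy-Weinberg proportions is a sum over exponentially many genotype tables, and with many alleles it is estimated by simulation. We show that polynomial time can be achieved without randomness. For every table with $m$ alleles, $N$ individuals and no structural zeros, the exact p value can be computed to within an additive error $\varepsilon$, with certainty, in time polynomial in $m$, $\log N$ and $1/\varepsilon$. If time polynomial in $N$ is allowed, the same guarantee holds with any set of lethal homozygotes, or with structural zeros determined by a fixed number of allele classes. It then also holds for every statistic that is a sum or product of explicitly given cell terms. This covers Fisher's exact test for two-way tables of unrestricted dimensions, and permutation tests with an arbitrary score matrix. The polynomials have high degree, and we make no claim about speed in practice.

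*Some key words:* Hardy-Weinberg; Exact p-value; Fisher's exact test; Structural zeros; Derandomization; Tensor train

## 1 The Exact Test

A sample of $N$ individuals, typed at a locus with alleles $A_1,\dots,A_m$, is summarized by a triangular table $g=(g_{ji})_{j\ge i}$ of genotype counts. Let $f_i\ge1$ be the number of copies of $A_i$. Under Hardy-Weinberg proportions, and given the $f_i$, the individuals form a uniformly random pairing of the $2N$ copies. A table therefore has probability

$$\pi(g)=\frac{2^N N!\prod_i f_i!}{(2N)!\;T_0(g)},\qquad T_0(g)=\prod_i2^{g_{ii}}\prod_{i\le j}g_{ji}!. \tag{1}$$

If the genotypes in a set $I_0$ are impossible, we condition on these *structural zeros* and call the resulting law $\pi_{I_0}$. For an observed table $g^0$, the exact p value of Guo & Thompson (1992) is

$$p=\pi_{I_0}\{g:T_0(g)\ge T_0(g^0)\}. \tag{2}$$

**Simulation and enumeration.** Huber et al. (2003) showed how to draw from $\pi$, one column at a time, with $O(m^2)$ hypergeometric variates. They treated general structural zeros by Markov chains and importance sampling. Their premise was that simulation is the only efficient way to evaluate (2).

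Deterministic methods have supported that premise. Enumeration (Louis & Dempster, 1987; Engels, 2009) and network algorithms (Mehta & Patel, 1983; Aoki, 2003) have no polynomial bound as the table grows. Abraham (2026) gives faster exact algorithms and certified bounds for rectangular tables, but the exponent of $N$ in the cost of those exact algorithms grows with the number of cells.

Deterministic polynomial time algorithms are known for two-sample linear statistics (Pagano & Tritchler, 1983) and for knapsack-type sums of independent variables (Gopalan et al., 2011). The approximations of permanents and hafnians by Barvinok (2017) and Yi (2026) place positivity, density or closeness conditions on the entries. The characteristic function of a test statistic need not satisfy these conditions.

**Removing the randomness.** We give deterministic algorithms with additive error at most $\varepsilon$ in three settings.

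1. If $I_0$ is determined by a fixed number of allele classes, the time is polynomial in $N$ and $1/\varepsilon$ (Section 3). This includes $I_0=\emptyset$, and it includes Fisher's exact test.
2. If $I_0$ is any set of diagonal cells, the time is again polynomial in $N$ and $1/\varepsilon$ (Section 4). Huber et al. identify this as the usual pattern in genetics.
3. If $I_0=\emptyset$, the p value (2) takes time polynomial in $m$, $\log N$ and $1/\varepsilon$ (Section 5).

No assumption is made on the allele counts or on the observed table, and ties in (2) are treated exactly. To our knowledge, these are the first deterministic polynomial time guarantees for either exact test that cover all tables of all dimensions.

**Sources of the method.** We follow the column order of Huber et al., but carry a function of all possible remainders instead of one random remainder. This function has exponentially many values. Our main observation is that exchangeability of the copies forces it to have small nuclear norm across every division of the alleles, so it can be compressed after each column.

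The compressed format is the tensor train, or matrix product state (Oseledets, 2011). That such norm bounds permit compression goes back to Verstraete & Cirac (2006). Bachmayr & Schneider (2017) combine contractions with singular value thresholding. Section 2 uses product test functions, as in Gopalan, Kane & Meka (2015), and an average over primes adapted from Goldmann, Håstad & Razborov (1992).

## 2 The Problems

A statistic is *cellwise* if it has one of the forms

$$T(g)=\sum_{i\le j}\phi_{ji}(g_{ji})\qquad\text{or}\qquad T(g)=\prod_{i\le j}\phi_{ji}(g_{ji}).$$

We want $\pi_{I_0}\{T\ge t\}$. The values $\phi_{ji}(0),\dots,\phi_{ji}(N)$ and $t$ are integers, positive in the product case, and $L$ is their total length in binary. We assume that $N\ge2$ and that some table respects $I_0$. Note that $m\le 2N$.

We say that $I_0$ *has $c$ classes* if the alleles can be divided into $c$ classes so that membership of $(j,i)$ in $I_0$ depends only on the classes of $i$ and $j$. If this is required only for $i\ne j$, then $I_0$ has $c$ classes *off the diagonal*.

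**Example 1. Genotype tables.** The statistic $T_0$ is cellwise, with $L$ polynomial in $N$. A pattern of $z$ zeros has at most $2z+1$ classes. Thus the three data sets analysed by Huber et al. have at most three classes. Any set of lethal homozygotes has one class off the diagonal.

**Example 2. Two-way tables.** Take one allele for each row and one for each column, and forbid all row-row and column-column pairs. There are two classes. The law $\pi_{I_0}$ is the hypergeometric law on tables with fixed margins, and (2) is Fisher's exact p value.

**Example 3. Permutation tests.** Set all margins in Example 2 equal to one. The table is then a uniform permutation $\sigma$, and $\sum_i a_{i\sigma(i)}$ is cellwise for every integer matrix $a$.

**From tails to products.** All these problems reduce to approximating

$$\Phi=E\prod_{i\le j}\psi_{ji}(g_{ji}),\qquad g\sim\pi_{I_0},\quad |\psi_{ji}|\le1, \tag{3}$$

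for complex functions $\psi_{ji}$.

LEMMA 1. *Given an integer $b\ge1$ and $0<\varepsilon<1$, one can construct in time polynomial in $b/\varepsilon$ a sum $q(x)=\sum_l c_le^{\mathrm i\theta_lx}$ with $\sum_l|c_l|=O(b)$, such that $|q(x)-1_{\{x>0\}}|\le\varepsilon$ for all real $x\notin(0,1)$ with $|x|\le2^b$.*

*Proof.* Let $r(u)=\min(1,\max(0,u-1))$ and $h(u)=r(u)-r(u/2)$. For the stated $x$, telescoping gives

$$1_{\{x>0\}}=\sum_{l=-1}^{b-1}h(x/2^l).$$

The function $h$ takes values in $[0,1]$ and vanishes outside $(1,4)$. For a prime $P\ge5$, put $h_P(u)=\sum_{k\in\mathbb Z}h(u+kP)$.

Suppose $|u|\le2^{b+1}$ and $h_P(u)\neq h(u)$. Then $P$ divides one of the at most three nonzero integers in $(1-u,4-u)$. At most $3(b+2)$ primes do so. Replace $h$ by the average of $h_P$ over the first $\lceil6(b+1)(b+2)/\varepsilon\rceil$ primes $P\ge5$. The total error is at most $\varepsilon/2$.

Next, $h(u)=\Delta(u-2)+\frac12\Delta(u-3)$, where $\Delta(u)=\max(0,1-|u|)$. The Fourier coefficients of the $P$-periodization of $\Delta$ are nonnegative and sum to one, and the $k$th is at most $P/(\pi k)^2$. Truncating each series at $|k|\le\lceil P(b+1)/\varepsilon\rceil$ costs at most another $\varepsilon/2$. □

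Put $x=t-T$ for a sum, and $x=t\log(t/T)$ for a product. Then $x\ge1$ when $T<t$, and $x\le0$ otherwise. Also $|x|\le2^{O(L)}$, and $e^{\mathrm i\theta x}$ is a product of cell functions of modulus one. It is therefore enough to approximate polynomially many quantities (3), each to within $\varepsilon/O(L)$.

## 3 Compressing the column recursion

**Column by column.** A *$k$-pairing* is a set of disjoint allowed pairs of copies that covers all copies of $A_1,\dots,A_k$, and in which every pair contains such a copy. It determines the first $k$ columns of the table. Its *weight* is the product of the $\psi_{ji}(g_{ji})$ over these columns. Its *remainder* $y=(y_{k+1},\dots,y_m)$ counts the uncovered copies of each later allele.

For $0\le y_j\le f_j$, define three functions:

- $U_k(y)$ is the number of $k$-pairings with remainder $y$;
- $W_k(y)$ is their total weight;
- $V_k(y)$ is the number of allowed ways to pair up a set of copies with counts $y$.

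The total number of allowed pairings is $Z=U_m$, and $\Phi=W_m/Z$. The remainder after $k$ columns has law $\mu_k=U_kV_k/Z$.

Adding a column gives $W_k=C_kW_{k-1}$, where

$$C_k(y',y)=\frac{y_k!}{2^hh!}\,\psi_{kk}(h)\prod_{j>k}\binom{y_j}{y'_j}\psi_{jk}(y_j-y'_j),\qquad 2h=y_k-\sum_{j>k}(y_j-y'_j). \tag{4}$$

The entry is zero unless $h$ and the $y_j-y_j'$ are nonnegative integers respecting $I_0$. The $U_k$ obey the same recursion with $\psi\equiv1$.

Let $D_k=(V_k/(ZU_k))^{1/2}$ on the support of $\mu_k$, and let $D_k^+$ be its reciprocal there. Both are zero elsewhere, and both act by pointwise multiplication. Set

$$X_k=D_kW_k=\frac{W_k}{U_k}\sqrt{\mu_k},\qquad S_k=D_kC_kD_{k-1}^+,$$

with the convention $0/0=0$. A remainder that cannot be completed leads only to others that cannot be completed. Hence

$$X_0=\delta_f,\qquad X_k=S_kX_{k-1},\qquad X_m=\Phi, \tag{5}$$

where $\delta_f$ is the indicator of $(f_1,\dots,f_m)$. We write $\|\cdot\|$ for the Euclidean norm.

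LEMMA 2. *For every $x$, $\|S_kx\|\le\|x\|$.*

*Proof.* Let $J(y,y')$ be the joint law of the remainders after $k-1$ and $k$ columns. The definitions give $|S_k(y',y)|\le J(y,y')/\sqrt{\mu_{k-1}(y)\mu_k(y')}$. The marginals of $J$ are $\mu_{k-1}$ and $\mu_k$, so the Cauchy-Schwarz inequality gives $|\langle x',S_kx\rangle|\le\|x'\|\,\|x\|$. □

**Exchangeability.** Suppose that $I_0$ has $c$ classes off the diagonal, and let $[y]$ be the vector of class totals of $y$. Permuting the copies of $A_{k+1},\dots,A_m$ within classes preserves the set of $k$-pairings. Thus, for some function $\alpha_k$,

$$U_k(y)=\alpha_k([y])\prod_{j>k}\binom{f_j}{y_j}. \tag{6}$$

A *cut* splits $y$ into an initial segment $x$ and a final segment $x'$. It turns a function of $y$ into a matrix, whose nuclear norm $\|\cdot\|_*$ is the sum of its singular values. A *block* is a submatrix on which $[x]$ and $[x']$ are fixed. There are at most $(N+1)^{2c}$ blocks.

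LEMMA 3. *Let $I_0$ have $c$ classes off the diagonal, and fix a cut. If every block of a function $\Gamma$ has rank at most $r$, then*

$$\|(W_k/U_k)\,\Gamma\|_*\le(N+1)^c\sqrt r\,\|\Gamma\|,$$

*where the product is pointwise.*

*Proof.* Fix a block on which $U_k>0$. Let $\omega$ be uniform among the $k$-pairings with remainder in this block. Independently, let $\sigma$ and $\sigma'$ be uniform class-preserving permutations of the copies on the two sides of the cut. Then $\sigma\sigma'\omega$ has the same law as $\omega$. Write $(Y,Y')$ for its remainder.

Given $\omega$, the vector $Y$ depends only on $\sigma$. Its law is a product of multivariate hypergeometric laws determined by the block, and so does not depend on $\omega$. The same holds for $Y'$ and $\sigma'$. Consequently $\omega$, $Y$ and $Y'$ are independent, and $\sigma$ and $\sigma'$ remain independent when all three are given.

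The weight of $\sigma\sigma'\omega$ factors as $w_0(\omega)w_1(\omega,\sigma)w_2(\omega,\sigma')$. The three factors come from the rows $j\le k$, the later rows before the cut, and the rows after the cut. Therefore

$$\frac{W_k(x,x')}{U_k(x,x')}=E_\omega\big[w_0\;E(w_1\mid\omega,Y=x)\;E(w_2\mid\omega,Y'=x')\big].$$

This is an average of products $a(x)b(x')$ with $|a|,|b|\le1$. Multiplying rows by $a$ and columns by $b$ cannot increase the nuclear norm. So the block contributes at most $\|\Gamma_{\rm block}\|_*\le\sqrt r\,\|\Gamma_{\rm block}\|$. Sum over the blocks and apply the Cauchy-Schwarz inequality. □

**Trains.** A *train of width $w$* is a representation

$$x(y)=G_{k+1}(y_{k+1})\cdots G_m(y_m),$$

in which the $G_j(y_j)$ are matrices with at most $w$ rows and columns. The first is a row vector and the last is a column vector. An operator is a train if its entries have this form, with $G_j$ depending on $(y_j',y_j)$.

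Widths add when trains are added. They multiply when trains are multiplied pointwise, or when an operator is applied to a train. These operations take polynomial time.

We often use the following construction. Suppose $s_1,\dots,s_r$ are sums with one term for each coordinate, and each of their partial sums takes at most $w$ values. Then any function $\beta(s_1,\dots,s_r)\prod_j\gamma_j(y_j)$ is a train of width $w^r$, because the matrix index can record the partial sums. In particular $C_k$ is a train of width polynomial in $N$.

To *round* a train at level $\tau$, visit its cuts in turn and at each one discard the singular values that are at most $\tau$. This takes polynomial time. One orthonormalizes the factors on both sides of the cut and decomposes the small matrix left between them (Oseledets, 2011). The matrix dimensions at other cuts do not increase.

LEMMA 4. *Suppose $\|X\|_*\le B$ at every cut, and let $x'$ be the result of rounding a train $x$ with at most $m$ cuts. Then $\|x'\|\le\|x\|$, the width of $x'$ is at most $\max(1,\|x\|^2/\tau^2)$, and*

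$$\|x'-X\|^2\le\|x-X\|^2+2m\tau B.$$

*Proof.* Consider one cut, and let $d$ be the part discarded there. It is orthogonal to $x-d$, and at most $\|x\|^2/\tau^2$ singular values are retained. The operator norm of $d$ is at most $\tau$, so $|\langle X,d\rangle|\le\tau B$. Hence

$$\|x-d-X\|^2=\|x-X\|^2-\|d\|^2+2\,\mathrm{Re}\langle X,d\rangle\le\|x-X\|^2+2\tau B.$$

Apply this at each cut. □

The old error appears in Lemma 4 with coefficient one. This is what prevents exponential growth of the error over the $m$ columns.

> **Computing $\Phi$ when $I_0$ has $c$ classes**
>
> Input: $f_1,\dots,f_m$, $I_0$, $\psi$, $\varepsilon$
>
> 1. **Let** $B\leftarrow(N+1)^c$, $\tau\leftarrow\varepsilon^2/(2m^2B)$, $x\leftarrow\delta_f$
> 2. **For** $k$ from 1 to $m$
> 3. &emsp;**Let** $x\leftarrow S_kx$
> 4. &emsp;**Round** $x$ at level $\tau$
> 5. **Output** the number $x$

THEOREM 1. *Suppose $I_0$ has $c$ classes, given with the input, and $T$ is cellwise. Then $\pi_{I_0}\{T\ge t\}$ can be computed deterministically to within additive error $\varepsilon$ in time polynomial in $N^c$, $L$ and $1/\varepsilon$.*

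*Proof.* Here $V_k(y)$ depends only on $[y]$. Its at most $(2N+1)^c$ values are found by recursion on the class of the partner of one copy. The functions $\alpha_k$ in (6) are found in order of $k$. To do so, apply (4) with $\psi\equiv1$ to the train $U_{k-1}$, and evaluate the result at one $y$ for each value of $[y]$. Thus each $S_k$ is a computable train of width $N^{O(c)}$.

By (6), every block of $\sqrt{\mu_k}$ has rank at most one. Lemma 3 gives $\|X_k\|_*\le B$ at every cut. By (5) and Lemmas 2 and 4, the squared error after $k$ columns is at most $2km\tau B\le\varepsilon^2$. The same lemmas give $\|x\|\le1$ throughout, so the width after each rounding is at most $\tau^{-2}$. This approximates $\Phi$ in polynomial time, and Section 2 gives the tail probability.

It remains to account for finite precision. All matrix entries are bounded by $2^{\rm poly}$, so changing the factors by $2^{-b}$ changes a train by at most $2^{{\rm poly}-b}$. Orthonormalization and singular value decomposition can be performed with backward error $2^{-b}$ in time polynomial in $b$ and the input size (Golub & Van Loan, 2013). Each computed step is therefore an exact step with its input and output perturbed by $2^{{\rm poly}-b}$. After rounding, all factors but one are orthonormal to this accuracy, so their magnitudes do not accumulate. Polynomially many bits make the additional error negligible. □

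*Remark 1.* For general cellwise statistics, $1/\varepsilon$ cannot be replaced by $\log(1/\varepsilon)$ unless every #P function is computable in polynomial time. In Example 3, an error below $1/(2\,N!)$ determines the permanent of a 0-1 matrix (Valiant, 1979).

## 4 Lethal Homozygotes

Now let $I_0$ be any set of diagonal cells, and call $A_j$ *lethal* if $(j,j)\in I_0$. Formula (6) and Lemma 3 hold with $c=1$. The difficulty is that $V_k$ no longer depends on a few totals, so we have no train for $D_k$. We first approximate $V_k$ to within a polynomial factor, and then show that this is enough.

THEOREM 2. *Suppose $I_0$ is any set of diagonal cells and $T$ is cellwise. Then $\pi_{I_0}\{T\ge t\}$ can be computed deterministically to within additive error $\varepsilon$ in time polynomial in $N$, $L$ and $1/\varepsilon$.*

LEMMA 5. *For diagonal $I_0$ and each $k$, one can construct in time polynomial in $N$ a partition of $\{y:V_k(y)>0\}$ into polynomially many regions, together with a function $\tilde V_k$, such that:*

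- *the indicator of each region is a train of polynomial width;*
- *on each region $\tilde V_k$ has the form $\beta\prod_j\gamma_j(y_j)$, with positive factors;*
- *$N^{-a}\le\tilde V_k/V_k\le N^a$ for an absolute constant $a$.*

*Proof.* The number $V=V_k(y)$ counts the perfect matchings of a complete multipartite graph. Each lethal allele forms one part, and every other copy is a part by itself.

Let $\mathrm{He}_n$ be the Hermite polynomials, with generating function $\sum_n\mathrm{He}_n(z)t^n/n!=e^{zt-t^2/2}$. Let $\xi$ be standard normal, with density $\varphi$. For a complete multipartite graph with part sizes $n_j$,

$$\sum_{\text{matchings}}s^{\#\text{uncovered vertices}}=E\prod_j\mathrm{He}_{n_j}(s+\xi). \tag{7}$$

Indeed, both sides have exponential generating function $\exp(s\sum_jt_j+\sum_{i<j}t_it_j)$; see also Godsil (1981).

*Step 1: heavy and light parts.* Fix a large absolute constant $q$. Call the $q$ lethal alleles with the largest $y_j$ *heavy*, breaking ties by index. If there are fewer than $q$ lethal alleles, all are heavy. The other parts are *light*.

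First partition the vectors $y$ by the identities of the heavy alleles, their counts, and the number $n$ of light vertices. There are $N^{O(1)}$ pieces. Each is a box intersected with a hyperplane, so its indicator is a train of polynomial width. We have $V>0$ exactly when the total is even and no part exceeds half of it, and this condition is constant on each piece.

Fix a piece with $V>0$. If $n=0$, or no lethal allele is light, or some heavy count is zero, then $V$ is constant on the piece and (7) computes it. Otherwise let $Y\ge1$ be the smallest heavy count and $H\ge qY$ the heavy total. Every light part has size at most $Y$.

*Step 2: a minimum over one parameter.* Let $a_u$ count the matchings of the light graph that leave $u$ vertices uncovered. Let $b_u$ be $u!$ times the corresponding count for the heavy graph. Then $V=\sum_ua_ub_u$. Put

$$M(s)=\sum_ua_us^u,\qquad G(s)=\max_ub_us^{-u}.$$

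We have $V\le M(s)G(s)$ for all $s>0$, and $G$ depends only on the piece. We show that some $s$ nearly gives equality.

Both sequences are supported on intervals in the same parity class. Their consecutive nonzero terms have ratios between $N^{-O(1)}$ and $N^{O(1)}$. One direction follows by deleting an edge. For the other, a matching that is not maximum can be enlarged by changing at most three edges. Either two uncovered vertices lie in different parts, or they all lie in one part and some matching edge avoids that part.

The sequence $a_u$ is log-concave, since matching polynomials have only real zeros (Heilmann & Lieb, 1972). For $b_u$, write

$$b_u=\prod_hy_h!\;\sum\frac{u!}{\prod_hu_h!\prod_{h<h'}g_{h'h}!}.$$

Here $h,h'$ are heavy alleles, and the sum runs over the uncovered counts $u_h$ and edge counts $g_{h'h}$ compatible with $u$ and the $y_h$. These are the integer points of a polytope of bounded dimension with a fixed constraint matrix.

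Replace each $\log x!$ by $x\log x-x$. The logarithm of the summand becomes a concave function of the $u_h$ and $g_{h'h}$, with error $O(\log N)$. If such a polytope has an integer point, then each of its points is within bounded distance of one of its integer points (Cook et al., 1986, Theorem 1). A bounded move changes the concave function by $O(\log N)$. Maximizing over the real polytope therefore gives $\log b_u=\gamma(u)+O(\log N)$ on the support of $b$, with $\gamma$ concave.

Let $u^*$ maximize $\log a_u+\gamma(u)$ on the common support. By concavity there is an $s$ for which $u^*$ maximizes both $\log a_u+u\log s$ and $\gamma(u)-u\log s$. The ratio bounds let us take $|\log s|=O(\log N)$. For this $s$,

$$M(s)G(s)\le N^{O(1)}a_{u^*}b_{u^*}\le N^{O(1)}V.$$

If $n<H/2$, we may also require $s^2\ge H/2$. To see this, note that deleting an edge gives $b_{u+2}\ge(H-u)b_u$. So for $s^2\le H/2$ the maximum in $G(s)$ is attained at some $u>n$. Since $M$ has degree $n$, the product $MG$ is nonincreasing in that range.

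We have found an interval $\mathcal I\subset[N^{-O(1)},N^{O(1)}]$, depending only on the piece, such that

$$\log V=\min_{s\in\mathcal I}\log\big(M(s)G(s)\big)+O(\log N),\qquad\max(n,s^2)\ge qY/2\ \text{ on }\mathcal I. \tag{8}$$

*Step 3: a maximum over a second parameter.* Let $P(z)$ be the product of the Hermite polynomials of the light parts. Its $n$ zeros are symmetric about the origin and lie in $[-2\sqrt Y,2\sqrt Y]$. Put $z_1=4\sqrt Y$. Then $|P|\le z_1^n$ on $[0,z_1]$, and $P(z)\ge(z/2)^n$ for $z\ge z_1$. By (7),

$$M(s)=\int_0^\infty P(z)\varphi(z-s)\kappa(z)\,dz,\qquad\kappa(z)=1+(-1)^ne^{-2sz}.$$

Let $J=\int_{z_1}^\infty P(z)\varphi(z-s)\,dz$. If $s^2\ge qY/2$, then $J\ge\frac12(s/2)^n$. If $n\ge qY/2$, then

$$J\ge\Pr(\xi\ge\sqrt n)\,(\sqrt n/2)^n\ge\big(\sqrt n/(2e)\big)^n.$$

For $q$ large enough, $J\ge8z_1^n$ in both cases. Now $0\le\kappa\le2\kappa(z_1)$ on $[0,z_1]$, while $\kappa(z_1)/2\le\kappa\le2$ beyond $z_1$. It follows that $\kappa(z_1)J/4\le M(s)\le3J$. Also $\kappa(z_1)\ge N^{-O(1)}$ for $s\in\mathcal I$.

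On $[z_1,\infty)$ define $\ell_s(z)=\log P(z)-(z-s)^2/2$ and $R=P'/P$. The location of the zeros gives

$$n/z\le R(z)\le2n/z,\qquad -1-N\le\ell_s''\le-1.$$

By (8), $\ell_s'(z_1)>0$. So $\ell_s$ has an interior maximum $F(s)$, attained at the point $z^*=s+R(z^*)\le s+N$. The bounds on $\ell_s''$ give $\log J=F(s)+O(\log N)$. Hence $\log M(s)=F(s)+O(\log N)$.

We also need $F$ to be convex in $\log s$. Write $R=\sum_jR_j$, where $R_j=\mathrm{He}'_{n_j}/\mathrm{He}_{n_j}$ and $j$ runs over the light parts. Hermite's differential equation gives $zR_j=n_j+R_j^2+R_j'$. So at $z=z^*$,

$$\frac{dF}{d\log s}=sR=zR-R^2=n+R'-\sum_{i\ne j}R_iR_j.$$

Each $R_j$ is nonnegative, nonincreasing and convex, so the right side increases with $z$. Since $z^*$ increases with $s$, convexity follows. The derivative lies in $[0,2n]$.

*Step 4: the regions.* Put $\Psi(s)=F(s)+\log G(s)+(\log s)^2/N$. Restrict $\log s$ to a grid of spacing $1/N$. On this grid $\Psi$ has second differences at least $2/N^3$. Since $\Psi$ is $O(N)$-Lipschitz in $\log s$, its grid minimum is $\log V+O(\log N)$.

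Restrict $z$ to a grid of spacing $\delta$ covering the range of $z^*$. Round each allele's contribution to $\log P(z)$ to a multiple of $\eta$, and do the same for the terms that do not depend on $y$. Choose $\delta$, and then $\eta$, to be small enough inverse powers of $N$. The rounded $\ell_s$ is then still strictly concave on the $z$ grid. The resulting approximation to $\Psi$ has error below $1/(2N^3)$, so it is still strictly convex on the $s$ grid.

Assign to $y$ the first minimizing $s$, and the first maximizing $z$ at this $s$ and at each neighbouring grid value of $s$. These labels partition the piece into polynomially many regions. By concavity and convexity, a proposed label is verified by comparisons with adjacent grid points alone. The comparisons use at most nine rounded values of $\log P(z)$. Each is a sum over the alleles whose partial sums take polynomially many values. So the indicator of each region is a train of polynomial width.

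On a region, take $\tilde V_k=G(s)e^{-(z-s)^2/2}P(z)$ at its selected $s$ and $z$. This is a product over the alleles, and its logarithm is $\log V+O(\log N)$. □

*Proof of Theorem 2.* Compute $U_k$ and $Z$ as in Theorem 1. For $0<k<m$, define $\tilde D_k$ by using $\tilde V_k$ in place of $V_k$. For $k=0,m$, keep $\tilde D_k=D_k$. By (6) and Lemma 5, both $\tilde D_k$ and $\tilde D_k^+$ are trains of polynomial width. Write $\tilde D_k=\rho_kD_k$, with $\rho_k=1$ off the support of $\mu_k$, so that $N^{-a}\le\rho_k\le N^a$.

The operators $\tilde D_kC_k\tilde D_{k-1}^+=\rho_kS_k\rho_{k-1}^{-1}$ are trains, but they need not be contractions. We therefore solve for all columns at once.

On sequences $x=(x_0,\dots,x_m)$, let $Sx=(0,S_1x_0,\dots,S_mx_{m-1})$. By Lemma 2, $S$ is a contraction, and $S^{m+1}=0$. So the singular values of $I-S$ lie in $[1/(m+1),2]$. Those of $\mathcal L=\rho(I-S)\rho^{-1}$ lie in $[N^{-2a}/(m+1),\,2N^{2a}]$.

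By (5), $\rho X$ solves $\mathcal Lx=v$, where $v=(\delta_f,0,\dots,0)$, and its last component is $\Phi$. Moreover $\rho_kX_k=(W_k/U_k)\Gamma_k$, where $\Gamma_k=\tilde D_kU_k$ is a train of polynomial width and norm at most $N^a$. Lemma 3 bounds the nuclear norm of $\rho_kX_k$ at every cut by some $B=N^{O(1)}$.

Start from $x=0$. Repeatedly replace $x$ by

$$x-\frac{1}{4N^{4a}}\mathcal L^*(\mathcal Lx-v),$$

and then round every component at level $\tau$. The first operation multiplies the distance to $\rho X$ by at most $1-\theta$, where $\theta=1/(4N^{8a}(m+1)^2)$. By Lemma 4, the distance $e_l$ after $l$ rounds satisfies

$$e_{l+1}^2\le(1-\theta)e_l^2+2m^2\tau B.$$

Take $\tau=\theta\varepsilon^2/(4m^2B)$. Then $e_l^2\le(1-\theta)^l(m+1)N^{2a}+\varepsilon^2/2$, so polynomially many rounds give error at most $\varepsilon$. The norms of the iterates stay polynomially bounded, and by Lemma 4 so do their widths. Finite precision and the passage to tail probabilities are handled as in Theorem 1. □

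## 5 Large Populations

A genotype table takes only $O(m^2\log N)$ bits to write down. As Huber et al. stress, a cost polynomial in $N$ can be exponential in the size of the data. For the exact p value without structural zeros, we can remove this cost.

THEOREM 3. *If $I_0=\emptyset$, the exact p value (2) of any table can be computed deterministically to within additive error $\varepsilon$ in time polynomial in $m$, $\log N$ and $1/\varepsilon$.*

*Proof.* Let $p_i=f_i/(2N)$ and $\bar\nu=N(1-\max_ip_i)^2$. Let $\Lambda=\lceil Cm^5/\varepsilon^2\rceil^4$ for a large absolute constant $C$. There are two cases.

**Case 1: $\bar\nu\le\Lambda^{15}$.** Label the commonest allele $A_1$, and let $\nu(g)$ count the individuals without it. With $r=2N-f_1$ and $2k\le r$,

$$E\binom\nu k=\frac1{k!}\prod_{l<k}\frac{(r-2l)(r-2l-1)}{2(2N-2l-1)}\le\frac{\bar\nu^k}{k!}.$$

For $2k>r$ the expectation is zero. Put $K_1=\lceil3\Lambda^{15}/\varepsilon\rceil$, so that $\Pr(\nu>K_1)\le\varepsilon/3$. Put

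$$K=\lceil2K_1+m^2\log_2(K_1+1)+\log_2(3/\varepsilon)\rceil.$$

Suppose $\nu(g^0)>K$. Then $\pi(g^0)\le\bar\nu^K/K!\le2^{-K}$. At most $(K_1+1)^{m^2}$ tables have $\nu\le K_1$. Hence $p\le2\varepsilon/3$, and we output zero.

Otherwise, condition on $\nu\le K$, which changes $p$ by at most $\varepsilon/3$. This restricts only the first column, and the restriction is invariant under permutations of the copies of $A_2,\dots,A_m$. So Section 3 applies from $k=1$ onwards, with all remainders of total at most $2K$. There are at most $(2K+1)^2$ nonzero blocks, and the proof of Lemma 3 gives $B=2K+1$. The vector $X_1$ and the later operators $S_k$ are trains of size polynomial in $m$ and $K$.

The numbers involved are also short. For a remainder of total $2\nu$, formula (4) gives $\alpha_1=f_1!/(2^hh!)$ with $h=f_1-N+\nu$. A factor common to all these values cancels from every $X_k$ with $k\ge1$ and every $S_k$ with $k\ge2$. After it is removed, the counts have $O(K\log N)$ bits.

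Finally, any two tables with $\nu\le K$ differ by $O(K)$ in the sum of the absolute differences of their entries. Thus $T_0(g^0)/T_0(g)$ is a ratio of integers of size $N^{O(K)}$, and each cell's contribution to its logarithm is a sum of $O(K)$ logarithms. Apply Lemma 1, with $b=O(K\log N)$, to a multiple $N^{O(K)}\log(T_0(g^0)/T_0(g))$. This completes Case 1.

**Case 2: $\bar\nu>\Lambda^{15}$.** Now order the alleles so that $f_1\le\dots\le f_m$. Put

$$P_i=\sum_{l>i}p_l,\qquad\lambda_{ii}=Np_i^2,\qquad\lambda_{ji}=2Np_ip_j\quad(j>i).$$

Let $A_1,\dots,A_{k_0}$ be the alleles with $f_i\le\Lambda^7$. Since $f_{m-1}\ge\lambda_{m-1,m-1}\ge\bar\nu/m^2>\Lambda^7$, we have $k_0\le m-2$.

The *information* of a discrete random variable is minus the logarithm of the probability of its value. Reveal the first $k_0$ columns together, and then the other cells column by column. The last row is determined by the rest. The chain rule gives

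$$-\log\pi(g)=H_0+\sum_{k_0<i\le j<m}H_{ji}, \tag{9}$$

where each term is an information conditional on what has already been revealed. We approximate these terms by independent ones.

Call two laws *$\eta$-close* if their distribution functions satisfy $F(x-\eta)-\eta\le G(x)\le F(x+\eta)+\eta$ for all $x$. We use three facts.

(a) If discrete laws $\mu,\mu'$ have total variation distance at most $\beta$, their informations are $O(\sqrt\beta)$-close. This follows from $E_\mu|\mu'/\mu-1|\le2\beta$ and Markov's inequality.

(b) A sum $X$ of independent Bernoulli variables, with mean $\mu$ and variance $\sigma^2$, is within $\mu-\sigma^2$ of Poisson($\mu$) in total variation (Le Cam, 1960).

(c) The information of such an $X$ is $O(\sigma^{-1/2})$-close to $\frac12\log(2\pi\sigma^2)+\xi^2/2$.

To prove (c), use the Berry-Esseen bound $O(1/\sigma)$ and the local bound $\sup_k|\sigma\Pr(X=k)-\varphi((k-\mu)/\sigma)|=O(1/\sigma)$. Both have absolute constants (see Pitman, 1997). By the first, $\varphi((X-\mu)/\sigma)\ge\sigma^{-1/2}$ except with probability $O(\sigma^{-1/2})$. On that event the second has relative error $O(\sigma^{-1/2})$, and (c) follows.

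*The rare alleles.* Reveal the partners of their at most $m\Lambda^7$ copies one at a time. Each partner is within $O(m\Lambda^7/N)$ in total variation of an independent uniform copy of $A_{k_0+1},\dots,A_m$. Since $N>\Lambda^{15}$, the first $k_0$ columns are within $O(m^2/\Lambda)$ of independent multinomial vectors, with $f_i$ trials and probabilities $p_j/P_{k_0}$ for $j>k_0$. Fact (a) then applies to $H_0$.

*The other cells.* For $i<j$, the conditional law of $g_{ji}$ is hypergeometric. Its population consists of the $t$ copies of $A_j,\dots,A_m$ left after $i-1$ columns. Of these, $s$ are copies of $A_j$, and $r=\sum_{l\ge j}g_{li}$ are drawn. The mean and variance are

$$\frac{rs}t,\qquad\frac{rs(t-r)(t-s)}{t^2(t-1)}.$$

Each of $r$, $s$, $t-r$, $t-s$ is a sum of table entries with coefficients at most two. Replacing every entry by its $\lambda$ gives their *nominal* values

$$2Np_iP_{j-1},\qquad2Np_jP_{i-1},\qquad2NP_iP_{j-1},\qquad2NP_jP_{i-1}.$$

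For $g_{ii}$, let $r$ and $s$ count the remaining copies of $A_i$ and of the later alleles, and let $t=r+s$. The nominal values of $r$ and $s$ are $2Np_iP_{i-1}$ and $2NP_iP_{i-1}$. The conditional mean and variance are

$$\frac{r(r-1)}{2(t-1)},\qquad\frac{r(r-1)s(s-1)}{2(t-1)^2(t-3)}.$$

Both conditional laws have generating functions with only real zeros, so both are laws of sums of independent Bernoulli variables. For the hypergeometric law, see Pitman (1997). For $g_{ii}$ we may assume $s\ge r$, since exchanging them only shifts the variable. Then

$$\Pr(g_{ii}=h)\propto\frac1{4^h\,h!\,(r-2h)!\,(h+d)!},\qquad d=(s-r)/2.$$

Without the last factorial, the generating function has only real zeros because $\mathrm{He}_r$ does. Multiplying its coefficients by $1/(h+d)!$ preserves this property, by Laguerre's theorem on multiplier sequences (see Pólya & Schur, 1914).

For $i<m$ we have $P_i\ge p_m\ge\max(p_i,1/m)$. So every nominal value $w$ above is at least $\Lambda^7/m$. The first two factorial moments of a cell give $Eg_{ji}=\lambda_{ji}+O(1)$ and $\operatorname{var}g_{ji}\le3Eg_{ji}$. Each parameter therefore differs from its nominal value by $O(m^2\sqrt w)$ in mean. Except with probability $O(m^5\Lambda^{-3/2})$, all the parameters are within a factor $1\pm\Lambda^{-2}$ of their nominal values.

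When this holds for a cell, its conditional mean and variance are within a factor $1+O(\Lambda^{-2})$ of

$$\lambda_{ji}\qquad\text{and}\qquad v_{ji}=\lambda_{ji}\frac{P_iP_j}{P_{i-1}P_{j-1}}\ge\frac{\lambda_{ji}}4.$$

If $\lambda_{ji}>\Lambda$, fact (c) shows that $H_{ji}$ is conditionally $O(\Lambda^{-1/4})$-close to $\frac12\log(2\pi v_{ji})+\xi^2/2$.

If $\lambda_{ji}\le\Lambda$, then $p_i\le p_j\le2\lambda_{ji}/f_i\le2\Lambda^{-6}$, and so $\lambda_{ji}-v_{ji}\le4m\Lambda^{-5}$. By (b), the conditional law is within $O(1/\Lambda)$ of Poisson($\lambda_{ji}$) in total variation. By (a), $H_{ji}$ is conditionally $O(\Lambda^{-1/2})$-close to the information of that Poisson law.

*Adding the terms.* Replace the terms of (9) by independent variables with these approximating laws, working from last to first. Closeness is preserved by shifts and mixtures, so the errors add. The exceptional event contributes its probability once. Thus $-\log\pi(g)$ is $\eta$-close to the independent sum $H^*$, where $\eta=O(m^5\Lambda^{-1/4})=O(\varepsilon^2/C)$.

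The cell $(m-1,m-1)$ contributes a term $\xi^2/2$. Hence $H^*$ puts mass $O(\sqrt\eta)$ on any interval of length $\eta$, and

$$p=\Pr\{H^*\ge-\log\pi(g^0)\}+O(\varepsilon/\sqrt C).$$

It remains to evaluate this probability. The variable $H^*$ is a constant, plus half a chi-squared variable, plus independent Poisson and multinomial informations. Truncate each Poisson variable at $\Lambda^2$. Round each cell's contribution to a multiple of $\varepsilon^2/(Cm^2)$. These contributions are bounded by a polynomial in $\Lambda$ and $\log N$.

A dynamic program over the cells now gives the law of the discrete part. It records the rounded sum and the number of trials used in the current multinomial. Stirling's series gives $\log\pi(g^0)$ to the same accuracy, and averaging the chi-squared tail against the discrete law finishes the computation. The additional error is $O(\varepsilon/\sqrt C)$, and the time is polynomial in $m$, $\log N$ and $1/\varepsilon$. □

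## 6 Conclusions

Simulation is not needed for a polynomial time exact test. The Hardy-Weinberg p value, Fisher's p value for any two-way table, and the tail of any linear permutation statistic can all be enclosed with certainty in an interval of length $2\varepsilon$. The same holds for the Hardy-Weinberg test with any set of lethal homozygotes.

The errors are additive, so resolving a very small $p$ takes time polynomial in $1/p$. The dependence on $\log N$ in place of $N$ is proved only for (2) without structural zeros. We have not implemented the algorithms. The exponents in Sections 4 and 5 are far too large for direct use, and the algorithm of Section 3 is the natural one to try in practice.

Arbitrary patterns of structural zeros remain open. With all $f_i=1$, a result like Theorem 2 for every $I_0$ would approximate the edge probabilities of a random perfect matching in any graph. It would therefore give a deterministic approximation scheme for counting perfect matchings, for which we know only of randomized schemes (OpenAI, 2026).
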